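\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\MirkMin}{\textsc{Mirkin Distance Minimization}}
\newcommand{\MaxCut}{\textsc{Max-Cut}}
\newcommand{\mirk}{\mathsf{mirk}}
\newcommand{\uncut}{\mathsf{uncut}}

\title{A Note on the Hardness of Aggregating Binary Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Given a collection of bipartitions of $n$ elements, binary clustering aggregation asks for a bipartition that disagrees with them on as few pairs of elements as possible.
  Chen, Hermelin, and Sorge proved that this problem is NP-hard under many-one reductions and that, assuming the Exponential Time Hypothesis, instances~$I$ cannot be solved in $2^{o(n)}\cdot|I|^{O(1)}$ time.
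  We give a short proof of both statements.
  It reduces from \MaxCut{} with a single gadget, a Hadamard matrix in which one column is overwritten, and its correctness is one counting identity.
  The same argument shows that the lower bound persists when there are only $O(n)$ input clusterings.
\end{abstract}

\section{Introduction}

Different attributes of a data set usually lead to different clusterings, and one often has to merge these into one.
A standard approach is to choose a clustering of minimum total distance to the given ones~\cite{GMT07}.
Here, the \emph{Mirkin distance}~\cite{Mirkin96} between two clusterings is the number of pairs of elements that one of them separates and the other keeps together.

This note concerns the case in which the input clusterings and the solution have at most two clusters, so that they can be written as binary strings.
The resulting problem is called \MirkMin{} and is defined in Section~\ref{sec:prelim}.
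For $m$ strings of length~$n$, exhaustive search solves it in $2^n\cdot(nm)^{O(1)}$ time.
The main result of Chen, Hermelin, and Sorge~\cite{CHS24} is that the problem is NP-hard under many-one reductions and that the factor $2^n$ cannot be lowered to $2^{o(n)}$ unless the Exponential Time Hypothesis (ETH)~\cite{IPZ01} fails.

\paragraph{Our contributions}
We give a simpler proof of this result (Theorem~\ref{thm:main} and Corollary~\ref{cor:eth}).
Take a matrix with one column for each vertex of a graph, such that any two columns differ in exactly half of the rows.
For each edge $\{u,v\}$, make a copy of the matrix and replace column~$v$ by the complement of column~$u$.
The rows of this copy are unanimous that $u$ and $v$ should be separated, and they are tied on every other pair.
Hence, the best consensus for the rows of all copies is a maximum cut.

Since disjoint edges can share a copy, we also obtain a stronger lower bound: under the ETH, there is no $2^{o(n+m)}$-time algorithm (Theorem~\ref{thm:few}).

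\paragraph{Related work}
D\"ornfelder, Guo, Komusiewicz, and Weller~\cite{DGKW14} proved that consensus clustering is NP-hard when each input clustering has at most two clusters.
As reported in~\cite{CHS24}, their proof is a Turing reduction from \textsc{Cluster Editing} and uses \emph{balanced} strings, exactly half of which separate any given pair.

The closest work to ours is the many-one reduction from \textsc{NAE-3SAT} by Chen et al.~\cite{CHS24}.
It represents each variable by two coordinates and uses balanced strings to reward solutions in which these two coordinates are equal.
These strings are replicated until they outweigh a second gadget, which encodes the clauses and is analyzed by a case distinction on Hamming distances.
The idea of neutralizing pairs by balanced strings belongs to these two papers.
Our observation is that nothing else is needed: if the gadget rewards \emph{unequal} coordinates and is applied to overlapping pairs, then it expresses \MaxCut{} exactly.
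This removes the doubled coordinates, the clause gadget, the replication, and the argument that a good solution has the intended form.

Using one block of voters to decide one pair, while leaving all other pairs tied, goes back to McGarvey~\cite{McGarvey53} in the setting of rankings.
Hadamard matrices also occur in reductions from \MaxCut{} to other problems on sign matrices, for instance by Roth and Viswanathan~\cite{RV08}, Feige~\cite{Feige14}, and Gillis and Vavasis~\cite{GV18}.
There, vertices are blown up and the Hadamard blocks contribute an error term that has to be bounded.
In our reduction each vertex is one coordinate and there is no error term.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $s[i]$ for the $i$th bit of a string~$s\in\{0,1\}^n$.
A \emph{pair} is a two-element subset of~$[n]$, and $s$ \emph{splits} the pair $\{i,j\}$ if $s[i]\neq s[j]$.
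Two strings \emph{disagree} on a pair if exactly one of them splits it.
The Mirkin distance $\mirk(x,s)$ is the number of pairs on which $x$ and $s$ disagree.
For a collection~$S$ of strings, put $\mirk(x,S)=\sum_{s\in S}\mirk(x,s)$.
As in~\cite{CHS24}, a collection may contain a string several times.
We identify a binary matrix with the collection of its rows.

\begin{center}
  \begin{minipage}{0.95\linewidth}
    \MirkMin\\
    \textbf{Input:} A collection $S$ of $m$ binary strings of length $n$, and an integer $k$.\\
    \textbf{Question:} Does some $x\in\{0,1\}^n$ satisfy $\mirk(x,S)\le k$?
  \end{minipage}
\end{center}

Graphs may have parallel edges but no loops.
For a graph with vertex set~$[n]$, a set~$F$ of its edges, and $x\in\{0,1\}^n$, let $\uncut(x,F)$ be the number of edges in~$F$ that $x$ does not split.

\section{NP-hardness for \MirkMin}\label{sec:hard}

We start from the classical Hadamard matrix of Sylvester, written with zeros and ones.

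\begin{proposition}\label{prop:H}
  For each $n\ge 2$ one can construct, in time polynomial in~$n$, a binary matrix~$H$ with $n$ columns and $N$ rows, $n\le N<2n$, in which any two columns differ in exactly $N/2$ rows.
\end{proposition}

\begin{proof}
  Let $\ell=\lceil\log_2 n\rceil$ and $N=2^\ell$, and pick distinct $b_1,\ldots,b_n\in\{0,1\}^\ell$.
  Index the rows by $a\in\{0,1\}^\ell$ and let $H[a,i]$ be the inner product of $a$ and $b_i$ modulo~$2$.
  Given $i\ne j$, choose a position~$p$ at which $b_i$ and $b_j$ differ.
  Flipping the $p$th bit of~$a$ changes exactly one of $H[a,i]$ and $H[a,j]$.
  This is a bijection between the rows in which columns $i$ and $j$ agree and those in which they differ.
\end{proof}

We reduce from the NP-hard \MaxCut{} problem~\cite{GJS76}, which we phrase as follows: given a graph $G=([n],E)$ and an integer~$t$, decide whether some $x\in\{0,1\}^n$ has $\uncut(x,E)\le t$.

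\begin{theorem}\label{thm:main}
  \MirkMin{} is NP-hard under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
  Let $G=([n],E)$ and $t$ form an instance of \MaxCut{} with $n\ge2$, and take $H$ and $N$ from Proposition~\ref{prop:H}.
  For each edge $e=\{u,v\}$ with $u<v$, obtain $H_e$ from $H$ by replacing column~$v$ with the complement of column~$u$.
  Let $S$ consist of the rows of all the matrices~$H_e$, and set
  \[
    D=\left(\binom n2-1\right)\cdot\frac N2
    \qquad\text{and}\qquad
    k=|E|\cdot D+N\cdot t.
  \]
  This takes polynomial time.

  Fix $x\in\{0,1\}^n$ and $e\in E$.
  For each pair, we count the rows of $H_e$ that disagree with $x$ on it.
  \begin{itemize}
    \item The pair~$e$ is split by every row.
      So it contributes $0$ if $x$ splits~$e$, and $N$ otherwise.
    \item For any other pair, the two columns of~$H_e$ are two different columns of~$H$, one of them possibly complemented.
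      They therefore differ in $N/2$ rows and agree in $N/2$ rows.
      So the pair contributes $N/2$, whether or not $x$ splits it.
  \end{itemize}
  Thus $\mirk(x,H_e)$ is $D$ if $x$ splits~$e$, and $D+N$ otherwise.
  Summing over all edges gives
  \begin{equation}\label{eq:main}
    \mirk(x,S)=|E|\cdot D+N\cdot\uncut(x,E).
  \end{equation}
  Hence, $\mirk(x,S)\le k$ if and only if $\uncut(x,E)\le t$.
\end{proof}

\begin{example}
  For $n=4$ and $e=\{2,3\}$ we have $N=4$, $D=10$, and
  \[
    H=\begin{pmatrix}0&0&0&0\\0&1&0&1\\0&0&1&1\\0&1&1&0\end{pmatrix},
    \qquad
    H_e=\begin{pmatrix}0&0&\mathbf1&0\\0&1&\mathbf0&1\\0&0&\mathbf1&1\\0&1&\mathbf0&0\end{pmatrix}.
  \]
  The string $0010$ splits~$e$ and has distance $0+3+3+4=10$ to~$H_e$.
  The string $0000$ does not split~$e$ and has distance $3+4+4+3=14$.
\end{example}

For the running-time bound we use the following well-known fact.
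To keep the note self-contained, we include its standard proof, a bounded-degree form of the textbook reduction via \textsc{NAE-3SAT} (see, e.g., \cite{Pap94}).
The degree bound is needed only in Section~\ref{sec:m}.

\begin{proposition}\label{prop:eth}
  Assuming the ETH, \MaxCut{} on $n$-vertex graphs has no $2^{o(n)}$-time algorithm, even if the maximum degree is at most four.
\end{proposition}

\begin{proof}
  Assuming the ETH, \textsc{3SAT} with $q$ clauses has no $2^{o(q)}$-time algorithm~\cite{IPZ01}.
  Replace each clause $a\vee b\vee c$ (literals may repeat) by the triples $(a,b,y)$ and $(\overline y,c,z)$, where $y$ is a new variable for this clause and $z$ is a new variable common to all clauses.
  The formula is satisfiable if and only if some assignment gives every triple both a true and a false literal.
  Indeed, by complementing the assignment we may assume that $z$ is false, and then a suitable value for~$y$ exists exactly if $a\vee b\vee c$ is true.

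  Now create $2q$ disjoint triangles, one for each triple, whose vertices are the literal occurrences.
  For each variable, order its occurrences and link consecutive ones: by an edge if they have opposite signs, and by a two-edge path through a new vertex otherwise.
  This graph has at most $12q$ vertices and maximum degree at most four.
  A cut leaves one edge of a triangle uncut if the triangle meets both sides, and three edges otherwise.
  So it leaves at most $2q$ edges uncut if and only if every triangle meets both sides and all link edges are cut.
  Reading the sides as truth values, such cuts correspond exactly to the assignments above.
\end{proof}

\begin{corollary}\label{cor:eth}
  Assuming the ETH, no algorithm solves every instance~$I$ of \MirkMin{} in $2^{o(n)}\cdot|I|^{O(1)}$ time, where $n$ is the length of the strings.
\end{corollary}

\begin{proof}
  The reduction in Theorem~\ref{thm:main} maps an $n$-vertex graph to a polynomial-size instance whose strings have length exactly~$n$.
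  Such an algorithm would therefore contradict Proposition~\ref{prop:eth}.
\end{proof}

\section{A Lower Bound for the Number \texorpdfstring{\boldmath$m$}{m} of Strings}\label{sec:m}

Chen et al.~\cite{CHS24} also show that \MirkMin{} is fixed-parameter tractable with respect to~$m$.
By handling a whole matching in one copy of~$H$, we show that the dependence on~$m$ has to be at least exponential.\footnote{A $2^{o(n+m)}$ bound is mentioned in the introduction of an early arXiv version of~\cite{CHS24}. The bound proved there and in the final version is the one in Corollary~\ref{cor:eth}; their reduction produces $\Theta(p^4q)$ strings for a formula with $p$ variables and $q$ clauses.}

\begin{theorem}\label{thm:few}
  Assuming the ETH, \MirkMin{} has no $2^{o(n+m)}$-time algorithm.
  In particular, it cannot be solved in $2^{o(m)}\cdot n^{O(1)}$ time.
\end{theorem}

\begin{proof}
  Let $G=([n],E)$ have maximum degree at most four.
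  Each edge shares an endpoint with at most six others, so we can greedily partition $E$ into seven matchings, some possibly empty.
  For each such matching~$M$, obtain $H_M$ from $H$ by replacing column~$v$ with the complement of column~$u$ for every $\{u,v\}\in M$ with $u<v$.

  Each pair in~$M$ is split by all rows of~$H_M$.
  As the edges of~$M$ are disjoint, the columns of any other pair are, up to complementation, two different columns of~$H$.
  Counting as in Theorem~\ref{thm:main}, we get for all $x\in\{0,1\}^n$ that
  \[
    \mirk(x,H_M)=\left(\binom n2-|M|\right)\cdot\frac N2+N\cdot\uncut(x,M).
  \]
  The rows of the seven matrices thus form a collection~$S$ with
  \[
    \mirk(x,S)=\left(7\binom n2-|E|\right)\cdot\frac N2+N\cdot\uncut(x,E).
  \]
  This reduces \MaxCut{} on~$G$ to an instance with $m=7N<14n$ strings of length~$n$, and the statement follows from Proposition~\ref{prop:eth}.
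\end{proof}

\section{Conclusion}

Identity~\eqref{eq:main} shows that, up to scaling and an additive constant, the \MaxCut{} objective of every graph is the total Mirkin distance to polynomially many bipartitions of its vertex set.
Both the NP-hardness and the ETH lower bound of \MirkMin{} follow directly from this fact.
We leave open whether Theorem~\ref{thm:few} is tight in the number of strings: can the problem be solved in $2^{O(m)}\cdot n^{O(1)}$ time?

\end{document}
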